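# Assigning Data to Machines in U-statistic Risk Minimization: An Exact Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods for pairwise empirical risk minimization use only pairs of observations stored on the same machine. When $N$ observations are split at random among $K$ machines, this multiplies the variance by about $K$ in degenerate problems. We determine when the loss can be removed by choosing which observations go to which machine, keeping the estimators unchanged and the blocks equal in size. Fix $K$ and the parameter dimension $p$. We show that, for every smooth convex loss satisfying standard curvature and moment conditions, some assignment brings the iterative estimators of Chen, Wan, Zhang and Zhou (2023) within $o_P(1/N)$ of the global estimator if and only if $p<K(K+1)/2$. Below this threshold, it suffices to relocate $O_P(\sqrt{N\log N})$ observations of a random split. With bounded gradients and one pass over all pairs, the distance can be made $O_P(N^{-3/2}\sqrt{\log N})$. Up to the logarithm, the number of relocations is optimal, and so is this rate when $p=K(K+1)/2-1$. Once $p$ exceeds the threshold by a constant factor, there is a bounded example in which every assignment inflates the mean squared error by a factor of order $K$. The upper bounds follow from a finite-sample discrepancy theorem for quadratic forms.

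## 1. Introduction

Empirical risks in ranking, survival analysis and metric learning are averages over all pairs of observations. A common way to reduce their cost is to store $n=N/K$ observations on each of $K$ machines and discard the pairs that straddle two machines. Chen et al. (2023) built two iterative algorithms, DiaSER and DiaOSE, on this idea. They showed that the resulting estimators are first-order equivalent to the global minimizer $\widehat\theta_N$ when the gradient of the loss is a non-degenerate kernel.

The discarded pairs matter at the next order. They perturb the gradient by a term of order $\sqrt{p/(nN)}$, which iteration does not reduce. For a degenerate kernel this is a leading term, and Remark 10 of Chen et al. (2023) reports an asymptotic variance $K$ times that of $\widehat\theta_N$.

Those authors note that the data may be assigned to machines artificially, but they analyze only assignments that ignore the observed values. We ask how far their estimators can be improved by using this freedom. Making the blocks as similar as possible does not work: with the kernel $zz'$, blocks with identical means give an error of order $1/n$. The blocks have to differ by the right amount. This requirement is a system of $p$ quadratic equations, and the $K$ blocks supply only $K-1$ contrasts with which to solve it.

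Write $p_K=K(K+1)/2$. We obtain the following results.

1. If $p<p_K$, any $p$ bounded kernels on any sample admit an assignment whose block U-statistics are within $O_K(N^{-3/2}\sqrt{\log N})$ of the complete ones (Proposition 1).
2. For fixed $K$ and $p<p_K$, and losses satisfying Conditions 1–3 below, four iterations of either algorithm on a suitable assignment reproduce $\widehat\theta_N$ up to $o_P(1/N)$. The factor $K$ then disappears from the limit law. Finding the assignment takes a pilot estimator and $O(\sqrt N)$ further gradient evaluations (Theorem 3).
3. If $p\ge p_K$, there is a quadratic loss for which no assignment achieves this. The same family of examples gives the other lower bounds described in the abstract (Theorem 4).

Section 2 discusses earlier work, and Section 3 sets out the problem. Section 4 describes the assignments, Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

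## 2. Related Studies

Averages of local U-statistics were studied by Lin and Xi (2010) and Chen and Peng (2021). Vogel et al. (2019) reduce the variance inflation by repeatedly repartitioning the whole sample at random. For two-sample statistics, they show that $R$ partitions leave a factor $1+(K-1)/R$ on the degenerate component. Removing the factor in this way requires an unbounded number of full reshuffles. Below the threshold, we use a single partition and move a vanishing fraction of the data.

Incomplete U-statistics may select their tuples at random (Clémençon et al., 2016), by a combinatorial design (Miglioli and Awan, 2025), or with the help of the observed values (Kong and Zheng, 2021). Here the selected pairs must form $K$ disjoint cliques with equal weights, and this restriction produces the threshold. Harshaw et al. (2024) use discrepancy theory to balance linear statistics while retaining the protection of randomization. Part (c) of Proposition 1 has the same purpose for quadratic statistics.

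The closest combinatorial result we know is due to Kühn and Osthus (2007). Given $p$ graphs on $N$ common vertices with $m_1,\dots,m_p$ edges, they find a $K$-partition that cuts at least $(1-1/K)m_a-\sqrt{2pm_a}$ edges of each. For dense graphs their error term has order $N$. When $p<p_K$ and $K$ divides $N$, we reduce it to $O_K(\sqrt{N\log N})$; see Remark 5.

Our proof borrows several tools. The number $p_K$ comes from the semidefinite rank bound of Barvinok (1995) and Pataki (1998). Barvinok and Rudelson (2021) solve systems $x^\top A_ax=\operatorname{tr}A_a$ when the $A_a$ are orthonormal and $\sum_aA_a^2$ has small operator norm. We work with the same matrix, but must allow an arbitrary spectrum and find a solution close to a random partition. The rounding follows Beck and Fiala (1981), randomized as in Deville and Tillé (2004). The centering is that of Székely and Rizzo (2014).

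## 3. Preliminaries and Problem Formulation

### 3.1 Assignments and Estimators

Let $N=nK$ with $n,K\ge2$, and put $r=K-1$ and $s=\sqrt{N\log N}$. An *assignment* is a map $\pi:\{1,\dots,N\}\to\{1,\dots,K\}$ that takes each value $n$ times. Throughout, $\pi_0$ is a uniformly random assignment independent of the data.

An *array* is a symmetric $N\times N$ matrix with zero diagonal. For an array $h$, define
$$U_N(h)=\frac{\sum_{i\ne j}h_{ij}}{N(N-1)},\qquad U_\pi(h)=\frac{\sum_{i\ne j,\ \pi(i)=\pi(j)}h_{ij}}{N(n-1)},\qquad \Delta_\pi(h)=U_\pi(h)-U_N(h).$$
Vector-valued arrays are treated coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\max}$ for the largest absolute entry.

Let $Z_1,\dots,Z_N$ be i.i.d. in $\mathbb R^d$. Let $\ell(\theta;z,z')$, $\theta\in\Theta\subset\mathbb R^p$, be a loss that is symmetric in $(z,z')$, with population minimizer $\theta^*$. The global estimator $\widehat\theta_N$ minimizes the average loss over all pairs. Given $\pi$, let $\mathcal L_k$ be the average loss over the pairs on machine $k$, and let $\widetilde{\mathcal L}=K^{-1}\sum_k\mathcal L_k$.

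Both algorithms of Chen et al. (2023) start from the average $\theta_0$ of the local minimizers. At each step they select a machine $k$ and compute
$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\mathcal L_k(\theta)-\big(\nabla\mathcal L_k(\theta_t)-\nabla\widetilde{\mathcal L}(\theta_t)\big)^\top\theta\Big\}\qquad\text{(DiaSER)},$$
$$\theta_{t+1}=\theta_t-\nabla^2\mathcal L_k(\theta_t)^{-1}\nabla\widetilde{\mathcal L}(\theta_t)\qquad\text{(DiaOSE)}.$$
We write $\theta_T^\pi$ for the $T$-th iterate of either algorithm. The choice of machines will not matter.

### 3.2 Examples

**Example 1 (U-means).** Let $\mathcal K$ be a symmetric $\mathbb R^p$-valued kernel with coordinates bounded by $b$. Take $\ell=|\theta-\mathcal K(z,z')|^2$ and $\Theta=[-2b,2b]^p$. Then $\widehat\theta_N=U_N(\mathcal K)$ and $\theta_T^\pi=U_\pi(\mathcal K)$ for every $T\ge0$.

**Example 2 (Product kernel).** In Example 1, let $Z$ be uniform on $\{-1,1\}^d$ and $\mathcal K(z,z')=(zz'^\top+z'z^\top)/2$. Identify the symmetric matrices isometrically with $\mathbb R^p$, where $p=d(d+1)/2$. The kernel is degenerate and $\theta^*=0$. Put $y_k=\sum_{\pi(i)=k}Z_i$, $y=\sum_ky_k$ and $\Psi=\sum_iZ_iZ_i^\top$. Then
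$$N(n-1)U_\pi(\mathcal K)=\sum_ky_ky_k^\top-\Psi,\qquad N(N-1)U_N(\mathcal K)=yy^\top-\Psi.\tag{1}$$
Let $C$ be the $d\times K$ matrix with columns $y_k-y/K$, and let $\widehat\Sigma=(\Psi-yy^\top/N)/(N-1)$ be the sample covariance. Since $CC^\top=\sum_ky_ky_k^\top-yy^\top/K$, we obtain
$$N(n-1)\,\Delta_\pi(\mathcal K)=CC^\top-nr\,\widehat\Sigma.\tag{2}$$
This identity holds for arbitrary vectors $Z_i$. The columns of $C$ sum to zero, so $CC^\top$ has rank at most $r$.

## 4. Data-dependent Assignments

### 4.1 The Balancing Procedure

The procedure takes as input $\pi_0$, arrays $h_1,\dots,h_p$, and a failure probability $\eta$. It is specified in Appendix A.1 and has three stages.

1. Encode the machines as vertices of a regular simplex in $\mathbb R^r$. Each $\Delta_\pi(h_a)$ becomes a traceless quadratic form in an $N\times r$ matrix.
2. Find an exact common zero of the $p$ forms near the matrix of a random labelling. This stage uses $p<p_K$.
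3. Move the rows of this zero into the simplex, and round them to vertices along directions that leave the forms unchanged to first order.

For asymptotic statements, we run the procedure on the same $\pi_0$ with $\eta=1/2,1/4,\dots$ and keep the first successful output.

### 4.2 Two Choices of Input

Let $g_{ij}(\theta)=\nabla\ell(\theta;Z_i,Z_j)$. Let the pilot estimator $\check\theta$ minimize the average loss over the $\lfloor N/2\rfloor$ disjoint pairs $(Z_{2l-1},Z_{2l})$.

The *full design* balances the $p$ coordinates of $h=g(\check\theta)$. It evaluates the gradient once on every pair, and serves to show what accuracy an assignment can reach.

The *subsampled design* evaluates the gradient at $\check\theta$ only on the first $m=\lfloor\sqrt N\rfloor$ disjoint pairs. Partition $\mathbb R^{2d}$ into cubes of side $m^{-1/(4d)}$. Let $\widehat g(z,z')$ be the average of the evaluated gradients whose pair lies in the same cube as $(z,z')$, or zero if there are none. This design balances $h_{ij}=\{\widehat g(Z_i,Z_j)+\widehat g(Z_j,Z_i)\}/2$.

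## 5. Theoretical Results

The first result makes no assumption on the arrays.

**Proposition 1.** *Let $1\le p<p_K$, $0<\eta\le1/2$ and $\Lambda=K(p+1)^p/\eta$. There is an absolute constant $c$ with the following property. For any fixed arrays $h_1,\dots,h_p$, the balancing procedure succeeds with probability at least $1-\eta$, and on success it returns an assignment $\pi$ such that*

*(a) $\pi$ differs from $\pi_0$ in at most $\Lambda^cs$ places;*

*(b) $|\Delta_\pi(h_a)|\le\Lambda^c\|h_a\|_{\max}\,s/N^2$ for every $a$.*

*Moreover, for every fixed array $f$, which need not be known to the procedure,*

*(c) $\mathbb E\big[|\Delta_\pi(f)|\,\mathbf 1_{\rm success}\big]\le\Lambda^c\big(\|f\|_F+\|f\|_{\max}s^{3/2}\big)/N^2$.*

Taking $\eta=1/2$ and enlarging $c$ gives a bound in which $K$ and $p$ may grow.

**Corollary 2.** *In Example 1, let $p<p_K$. There is an absolute constant $c$ such that every sample admits an assignment with*
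$$|\theta_T^\pi-\widehat\theta_N|\le b\,\{K(p+1)^p\}^{c}\,N^{-3/2}\sqrt{\log N}.$$
*For fixed $b$, this is $o(1/N)$ whenever $K(p+1)^p\le N^{1/(3c)}$.*

For general losses we use fixed-dimensional versions of the conditions of Chen et al. (2023).

**Condition 1.** The set $\Theta$ is compact and convex, with $\theta^*$ in its interior. The loss is convex and twice continuously differentiable in $\theta$. Also, $\mathbb E\nabla\ell(\theta^*;Z,Z')=0$, and $\Omega=\mathbb E\nabla^2\ell(\theta^*;Z,Z')$ is positive definite.

**Condition 2.** On a ball around $\theta^*$, the map $\theta\mapsto\nabla^2\ell(\theta;z,z')$ is Lipschitz with constant $M(z,z')$, where $\mathbb EM^8(Z,Z')<\infty$.

**Condition 3.** Both $|\nabla\ell(\theta^*;Z,Z')|$ and $\|\nabla^2\ell(\theta^*;Z,Z')\|$ have finite sixteenth moments.

**Theorem 3.** *Fix a loss and a distribution satisfying Conditions 1–3. Fix $K$, $p<p_K$ and $T\ge4$, and let $n\to\infty$. Both designs differ from $\pi_0$ in $O_P(\sqrt{N\log N})$ places, and the following hold for both algorithms.*

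*(i) Under the subsampled design, $\theta_T^\pi-\widehat\theta_N=o_P(1/N)$.*

*(ii) Under the full design, $\theta_T^\pi-\widehat\theta_N=O_P(N^{-11/8}\sqrt{\log N})$. If $\nabla\ell(\theta^*;Z,Z')$ is bounded, the difference is $O_P(N^{-3/2}\sqrt{\log N})$.*

In a degenerate problem, $N(\theta_T^\pi-\theta^*)$ therefore has the same limit law as $N(\widehat\theta_N-\theta^*)$. The designs do not need to know whether the problem is degenerate.

The next theorem shows the limits of these results. Its examples satisfy Conditions 1–3 and have bounded gradients.

**Theorem 4.** *Consider Example 2 with any $T\ge0$. In (i), (iii) and (iv), $K$ is fixed and $n\to\infty$.*

*(i) (Dimension.) If $d=K$, so that $p=p_K$, then*
$$\min_\pi N|\theta_T^\pi-\widehat\theta_N|\ge K-1-o_P(1).$$

*(ii) (Risk.) If $d>K$ and $d^2\le N(d-K)$, then every data-dependent, possibly randomized assignment satisfies*
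$$\frac{\mathbb E|\theta_T^\pi-\theta^*|^2}{\mathbb E|\widehat\theta_N-\theta^*|^2}\ge\frac{K^2\big(\sqrt{d-K}-d/\sqrt N\big)^2}{d(d+1)}.$$

*(iii) (Rate.) If $d=K$ and the $(K,K)$ entry of the kernel is deleted, so that $p=p_K-1$, then*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\min_\pi|\theta_T^\pi-\widehat\theta_N|\le\varepsilon N^{-3/2}\Big)=0.$$

*(iv) (Relocations.) If $d=1$ and $\pi$ differs from $\pi_0$ in $o_P(\sqrt N)$ places, then $N(\theta_T^\pi-\widehat\theta_N)$ converges in law to $\chi^2_{K-1}-(K-1)$.*

Parts (i) and (iv) extend to every larger $p$ by appending zero coordinates to the kernel. Theorems 3(i) and 4(i) thus give the exact threshold $p<K(K+1)/2$.

In part (ii), let $K,n\to\infty$ with $d/K\to\gamma>1$, so that $p/p_K\to\gamma^2$. The ratio is then at least $(1-o(1))K(\gamma-1)/\gamma^2$, while a random assignment has ratio $(N-1)/(n-1)\sim K$. At $\gamma=2$, no assignment improves on the random one by more than a factor $4+o(1)$.

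**Remark 5.** Apply Proposition 1 to the adjacency matrices of $p<p_K$ graphs. It gives an equipartition in which every graph has, up to $O_K(\sqrt{N\log N})$, the number of internal edges expected under a random equipartition.

This fails for $p_K$ graphs. Split the vertices into $K+1$ classes of nearly equal size, and take the $p_K$ complete bipartite graphs between two classes. Apply (2) with $Z_i\in\mathbb R^{K+1}$ the class indicator of vertex $i$. The matrix $\widehat\Sigma$ has $K$ eigenvalues tending to $1/(K+1)$, so the right side of (2) has norm at least of order $N$ for fixed $K$. Its rows sum to zero, so some off-diagonal entry is at least of that order. That entry is the deviation of one graph's internal edge count from its expectation.

## 6. Conclusions

For fixed $K$ and $p$, the choice of assignment can remove the second-order cost of discarding cross-machine pairs, for all losses satisfying Conditions 1–3, exactly when $p<K(K+1)/2$. More machines increase this cost under random assignment, but they also enlarge the range of dimensions in which it can be removed.

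The results have some limitations. The assignment is computed by a coordinator with access to the sample. We count gradient evaluations and relocations, not arithmetic operations, and the constants in Proposition 1 are large. The lower bounds concern the estimators of Section 3.1, and do not apply to protocols that transmit other summaries. We do not know whether the factor $\sqrt{\log N}$ can be removed, whether the dependence on $p$ can be made polynomial, or what the best rate is for $p<p_K-1$.

## Appendix A.

### A.1 Proofs Related to the Balancing Procedure

In this subsection, $x\lesssim y$ means $x\le\Lambda^cy$ for an absolute constant $c$. For a matrix $X$ with rows $X_i$, put $\|X\|_1=\sum_i|X_i|$ and $\|X\|_\infty=\max_i|X_i|$. Write $q_B(X)=\operatorname{tr}(X^\top BX)$, and let $P_W$ be the orthogonal projector onto a subspace $W$. All choices below are from semialgebraic sets and can be made measurably.

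Choose $v_1,\dots,v_K\in\mathbb R^r$ with $v_k^\top v_l=K\mathbf 1\{k=l\}-1$. Then $\sum_kv_k=0$ and $K^{-1}\sum_kv_kv_k^\top=I_r$. Let $\mathcal S$ be their convex hull. A point $x$ has barycentric coordinates $(1+x^\top v_k)/K$, so $\mathcal S$ contains the ball of radius $r^{-1/2}$ about the origin. Let $G$ be an $N\times r$ matrix with independent rows uniform on $\{v_1,\dots,v_K\}$.

We need three lemmas.

**Lemma 6.** *For any fixed $N\times N$ matrix $B$,*
$$\mathbb Eq_B(G)=r\operatorname{tr}B,\qquad\operatorname{Var}q_B(G)\le2r\|B\|_F^2,\qquad\mathbb E\|BG\|_F^2=r\|B\|_F^2.$$
*For fixed $x_1,\dots,x_L$ in the unit ball of $\mathbb R^N$, $\mathbb E\max_l|G^\top x_l|^2\lesssim\log(2L)$. In particular, $\mathbb E\|BG\|_\infty\lesssim\|B\|_{\max}s$.*

**Proof.** We have $q_B(G)=r\operatorname{tr}B+\sum_{i<j}(B_{ij}+B_{ji})\langle G_i,G_j\rangle$. The inner products are centered and uncorrelated, with variance $r$. This gives the first two claims, and the third is the first applied to $B^\top B$. By Hoeffding's lemma, each of the $r$ coordinates of $G^\top x_l$ is sub-Gaussian with variance proxy $r$. The sub-Gaussian maximal inequality gives the rest. ∎

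**Lemma 7 (Barvinok, 1995; Pataki, 1998).** *Let $Q\succeq0$, and let $A_1,\dots,A_p$ be symmetric with $p<p_K$. There is an $N\times r$ matrix $Y$, with columns in the range of $Q$, such that $q_{A_a}(Y)=\operatorname{tr}(A_aQ)$ for all $a$ and $\|Y\|_F^2\le\operatorname{tr}Q$.*

**Proof.** If $Q$ has rank at least $K$, the symmetric matrices supported on its range form a space of dimension at least $p_K>p$. So this space contains some $B\ne0$ with $\operatorname{tr}(A_aB)=0$ for all $a$. Changing its sign if necessary, assume $\operatorname{tr}B\le0$. Then $B$ has a negative eigenvalue, and $Q+\tau B$ is positive semidefinite of smaller rank for some $\tau>0$. Repeat until the rank is at most $r$, and factor the result as $YY^\top$. ∎

The third lemma is the main step. Its bound on $\|H\|_F$ does not depend on $N$.

**Lemma 8.** *Let $A_1,\dots,A_p$ be symmetric and traceless, with $p<p_K$. There is a nonrandom $w\in[0,\infty)^N$ with $|w|\lesssim\sqrt{\log N}$ such that, with probability at least $1-\eta/2$, some $N\times r$ matrix $H$ satisfies*
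$$q_{A_a}(G+H)=0\ \text{ for all }a,\qquad\|H\|_F\lesssim1,\qquad|H_i|\le w_i\ \text{ for all }i.$$

**Proof.** The claim depends only on the span of the $A_a$, and is trivial if that span is zero. We may therefore assume that they are orthonormal. For $t\in\mathbb R^p$ write $A(t)=\sum_at_aA_a$, and likewise for other families of matrices.

*Step 1: splitting the spectrum.* Let $\delta=\Lambda^{-c_1}$, where the absolute constant $c_1>0$ is chosen in Step 3. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_aA_a^2$, extended by zeros. They sum to $p$. With $m_j=\lceil p/\delta^2\rceil(p+1)^j$, there is therefore some $0\le j<4p$ such that $\sum_{m_j<i\le m_{j+1}}\sigma_i\le1/4$.

Let $W$ be spanned by the leading $\min(m_j,N)$ eigenvectors, and let $V=W+\sum_aA_aW$. Then $\dim V\le m_{j+1}\lesssim1$ and $\dim(V\ominus W)\le m_{j+1}-m_j$. From $\sigma_{m_j+1}\le\delta^2$ and Ky Fan's maximum principle on $W^\perp$,
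$$\|A_aP_{W^\perp}\|\le\delta,\qquad\sum_a\|A_aP_{V\ominus W}\|_F^2\le\tfrac14.\tag{3}$$

Put $S_a=P_WA_aP_W$ and $R_a=P_{V^\perp}A_aP_{V^\perp}$, and let $\Gamma^S,\Gamma^R\preceq I_p$ be the Gram matrices of these two families. Decompose $A(t)$ into blocks along $W\oplus(V\ominus W)\oplus V^\perp$. The blocks between $W$ and $V^\perp$ vanish because $A_aW\subset V$. By (3), the blocks in the middle row and middle column have total squared norm at most $|t|^2/2$. The remaining blocks are $S(t)$ and $R(t)$, so $\Gamma^S+\Gamma^R\succeq I_p/2$. Define
$$\rho^2=\frac{16p}{\eta},\qquad\epsilon=\frac1{4\rho^2},\qquad J=\Gamma^R+\epsilon\Gamma^S\succeq\frac\epsilon2I_p.$$

*Step 2: a good event.* Let $\xi_a=q_{R_a}(G)-r\operatorname{tr}R_a$ and $\widehat\Gamma_{ab}=\langle R_aG,R_bG\rangle$. By Lemma 6, $\xi$ is centered with covariance at most $2r\Gamma^R\preceq2rJ$. Also, $\widehat\Gamma_{ab}$ has mean $r\Gamma^R_{ab}$ and variance at most $2r\|R_aR_b\|_F^2\le2r\delta^2$. By Lemma 6 and Markov's inequality, each of the following four statements fails with probability at most $\eta/8$:
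$$|J^{-1/2}\xi|\le\sqrt r\,\rho,\qquad\|\widehat\Gamma-r\Gamma^R\|_F\le4p\delta\sqrt{r/\eta},$$
$$\|P_VG\|_F\lesssim1,\qquad|(R_aG)_i|\lesssim\sqrt{\log N}\,|(R_a)_i|\ \text{ for all }a,i.$$
Fix $G$ for which all four hold.

*Step 3: an exact semidefinite solution.* Let $W'$ consist of the vectors in $V$ that are orthogonal to all columns of the matrices $A_aP_{V^\perp}G$ and $A_aR_bG$. Since $A_aW\subset V$, we have $W\subset W'$. Also, $\dim(V\ominus W')\le p(p+1)r$. For $t$ in the ellipsoid $\mathcal E=\{t:t^\top Jt\le\rho^2\}$, set
$$X(t)=P_{V^\perp}G+R(t)G,\qquad Q(t)=rP_{W'}+2r\epsilon S(t).$$
On $\mathcal E$ we have $\|2\epsilon S(t)\|_F\le2\sqrt\epsilon\rho=1$, and hence $0\preceq Q(t)\preceq2rP_{W'}$.

Let $F_a(t)=q_{A_a}(X(t))+\operatorname{tr}(A_aQ(t))$. We have $q_{A_a}(X(t))=q_{R_a}(G+R(t)G)$. Tracelessness gives $\operatorname{tr}R_a+\operatorname{tr}(A_aP_{W'})=-\operatorname{tr}(A_aP_{V\ominus W'})$. Expanding, we find $F(t)=\xi+2rJt+\zeta(t)$, where
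$$\zeta_a(t)=2\big((\widehat\Gamma-r\Gamma^R)t\big)_a+q_{R_a}(R(t)G)-r\operatorname{tr}(A_aP_{V\ominus W'}).$$
By (3) and Step 2, these three terms are bounded in absolute value by
$$8p\delta\sqrt{r/\eta}\,|t|,\qquad\delta\big(r+4p\sqrt{r/\eta}\big)|t|^2,\qquad\delta p(p+1)r^2.$$
On $\mathcal E$ we have $|t|^2\le8\rho^4$. Thus $|J^{-1/2}\zeta(t)|\le\delta\Lambda^{c_2}$, with an absolute constant $c_2$ that does not depend on $c_1$. Choose $c_1=c_2$. Then $|J^{-1/2}(\xi+\zeta(t))|\le2r\rho$, so the continuous map
$$t\mapsto-(2r)^{-1}J^{-1}\big(\xi+\zeta(t)\big)$$
sends $\mathcal E$ into itself. Brouwer's theorem gives a fixed point $t$, and at this point $F(t)=0$.

*Step 4: reducing the rank.* Apply Lemma 7 to $Q(t)$. The resulting $Y$ has columns in $W'$, and $\|Y\|_F^2\le2r\dim V\lesssim1$. By the definition of $W'$, we have $\langle Y,A_aX(t)\rangle=0$. Therefore $q_{A_a}(X(t)+Y)=F_a(t)=0$ for all $a$.

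Take $H=X(t)+Y-G=(Y-P_VG)+R(t)G$. Both summands have Frobenius norm $\lesssim1$, and the first has columns in $V$. Consequently,
$$|H_i|\lesssim|(P_V)_i|+\sqrt{\log N}\sum_a|(R_a)_i|.$$
The right side is nonrandom, and its squares sum to $\lesssim\log N$. Multiplying it by the implied constant defines $w_i$. ∎

**Proof of Proposition 1.**

*Step 1: centering.* For an array $h$ with row sums $h_{i\cdot}$ and total $h_{\cdot\cdot}$, define the centered array
$$h^\circ_{ij}=h_{ij}-\frac{h_{i\cdot}+h_{j\cdot}}{N-2}+\frac{h_{\cdot\cdot}}{(N-1)(N-2)}\qquad(i\ne j).$$
Its row sums vanish, and $\|h^\circ\|_{\max}\le6\|h\|_{\max}$. The off-diagonal entries of $h-h^\circ$ have the form $x_i+x_j$. Such an array is orthogonal to $h^\circ$ and has $\Delta_\pi=0$ for every assignment. Hence $\|h^\circ\|_F\le\|h\|_F$ and, if $X^\pi$ is the matrix with rows $v_{\pi(i)}$,
$$\Delta_\pi(h)=\frac{q_{h^\circ}(X^\pi)}{N(N-K)}.\tag{4}$$
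Note that $N-K\ge N/2$. Put $A_a=h_a^\circ$ and $\alpha_a=\|A_a\|_{\max}$.

*Step 2: the success event.* The matrix $G$ labels each index with a machine. Remove a uniformly chosen surplus from each overfull machine, and distribute these indices uniformly among the vacancies. The resulting assignment is exchangeable, and hence uniform. The expected number of indices moved is at most $K\sqrt n$. The procedure draws $G$ from its conditional law given that this assignment equals $\pi_0$. Unconditionally, $G$ still has independent uniform rows.

Take $w$ from Lemma 8, and let $D$ be the diagonal matrix with entries $u_i=\min(1,\sqrt r\,w_i)$. This matrix is nonrandom, and
$$\|DA_a\|_F\le\alpha_a\sqrt N|u|\lesssim\alpha_as.\tag{5}$$
The matrix $(I-D)A_a(I-D)-A_a$ has zero diagonal and Frobenius norm at most $2\|DA_a\|_F$. By Lemma 6 and Markov's inequality, the following statements hold together with probability at least $1-\eta/2$. The labels of $G$ and $\pi_0$ differ in $\lesssim\sqrt N$ places, $|\sum_iG_i|\lesssim\sqrt N$, and for all $a$,
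$$\|A_aG\|_\infty+\|A_aDG\|_F+\|DA_aG\|_F+\big|q_{A_a}((I-D)G)-q_{A_a}(G)\big|\lesssim\alpha_as.\tag{6}$$
The procedure declares success if these statements hold along with the good event of Lemma 8. Assume this from now on.

*Step 3: entering the simplex.* Let $H'$ be $H$ with the rows having $u_i=1$ set to zero. Put $H''=H-H'$, so that $H''=DH''$. Define $X^{(1)}=(I-D)G+H'$. Since $|H'_i|\le u_i/\sqrt r$, all rows of $X^{(1)}$ lie in $\mathcal S$. By Cauchy–Schwarz, $\|X^{(1)}-G\|_1\lesssim s$. For $A=A_a$, subtracting $q_A(G+H)=0$ gives
$$q_A(X^{(1)})=q_A((I-D)G)-q_A(G)-2\langle ADG,H'\rangle-2\langle DAG,H''\rangle-\langle H'',DA(H+H')\rangle.$$
By (5) and (6), $|q_{A_a}(X^{(1)})|\lesssim\alpha_as$.

The mean row $\bar x$ of $X^{(1)}$ satisfies $|\bar x|\lesssim s/N$. Let $X^{(2)}$ have rows $(X_i^{(1)}-\bar x)/(1+\sqrt r|\bar x|)$. These rows sum to zero. They lie in $\mathcal S$, because each is a convex combination of $X_i^{(1)}$ and a vector of length $r^{-1/2}$. We still have $\|X^{(2)}-G\|_1\lesssim s$. A centered array $B$ has zero row sums, so
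$$|q_B(X^{(2)})|\le|q_B(X^{(1)})|.\tag{7}$$

*Step 4: rounding.* For $X$ with rows in $\mathcal S$, let $\psi(X)=Nr-\langle X,G\rangle$. If $X_i$ puts barycentric weight $1-\beta_i$ on $G_i$, then $\psi(X)=K\sum_i\beta_i$ and $|X_i-G_i|\le\sqrt{2K}\beta_i$. Together with Cauchy–Schwarz and $\|X-G\|_F^2\ge0$, this gives
$$\|X-G\|_1\le\psi(X)\le\sqrt r\|X-G\|_1,\qquad Nr-\|X\|_F^2\le2\psi(X).\tag{8}$$

Start at $X=X^{(2)}$, and let $L=p+r+2$. While more than $L$ rows are not vertices, select $L+1$ of them. For each, choose a nonzero direction parallel to the smallest face of $\mathcal S$ containing it. Some nonzero combination $\Xi$ of these single-row directions satisfies the $L$ linear equations
$$\langle\Xi,A_aX\rangle=0\ \ (a\le p),\qquad\sum_i\Xi_i=0,\qquad\langle\Xi,G\rangle=0,\qquad\langle\Xi,X\rangle=0.$$
The rows of $X+\tau\Xi$ lie in $\mathcal S$ for $\tau$ in a compact interval with $0$ in its interior. Move to one of its endpoints, chosen at random so that the step has mean zero. Each step takes some row to a face of lower dimension. The process therefore stops within $Nr$ steps, at a matrix $X^{(3)}$.

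Let $\Xi^{[j]}$ be the $j$-th increment and $X^{[j-1]}$ the preceding state. The function $\psi$ is constant along the path, and each step increases $\|X\|_F^2$ by exactly $\|\Xi^{[j]}\|_F^2$. Since $\|X\|_F^2\le Nr$, (8) gives $\sum_j\|\Xi^{[j]}\|_F^2\lesssim s$.

The rows of $X^{(3)}$ sum to zero, so each vertex $v_k$ carries total barycentric weight $n$. In particular, at most $n$ rows equal $v_k$. Fill the vacancies with the at most $L$ remaining rows to obtain an assignment $\pi$. Then $\|X^\pi-X^{(3)}\|_1\lesssim1$. By (8), every matrix $X$ on the path, including $X^\pi$, satisfies $\|X-G\|_1\lesssim s$. With Step 2, this proves (a).

*Step 5: the rounding error.* Let $B$ be any centered array, and put $\kappa_B=\|BG\|_\infty+\|B\|_{\max}s$. Every matrix on the path satisfies $\|BX\|_\infty\lesssim\kappa_B$. We have
$$q_B(X^\pi)=q_B(X^{(2)})+2\sum_j\langle\Xi^{[j]},BX^{[j-1]}\rangle+\sum_jq_B(\Xi^{[j]})+\langle X^\pi-X^{(3)},B(X^\pi+X^{(3)})\rangle.\tag{9}$$
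Each increment has at most $L+1$ nonzero rows, so $|q_B(\Xi^{[j]})|\le(L+1)\|B\|_{\max}\|\Xi^{[j]}\|_F^2$. The last two terms of (9) are therefore $\lesssim\kappa_B$ in absolute value.

For $B=A_a$, the second term of (9) vanishes by construction. Step 3, (6) and (4) then give (b).

For $B=f^\circ$, the second term is a martingale sum given $(G,\pi_0)$, with conditional second moment $\lesssim s\kappa_B^2$. Lemma 6 gives $\mathbb E\kappa_B\lesssim\|B\|_{\max}s$. The last three terms thus contribute $\lesssim\|B\|_{\max}s^{3/2}$ in expectation on the success event. For the first term, use (7) and
$$|q_B(X^{(1)})|\le|q_{(I-D)B(I-D)}(G)|+2\|B(I-D)G\|_F\|H\|_F+\|B\|_F\|H\|_F^2.$$
The matrix $(I-D)B(I-D)$ is traceless, and $\|H\|_F\lesssim1$ on success. By Lemma 6, this term contributes $\lesssim\|B\|_F$. With (4), this proves (c). ∎

### A.2 Proofs Related to the Estimators

**Proof of Theorem 3.** Condition on the sample. The first $j$ runs of the procedure all fail with probability at most $2^{-j}$, and for fixed $j$ their constants do not depend on $N$. Proposition 1 and Markov's inequality therefore show that $O_P(s)$ observations are moved, and that
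$$\Delta_\pi(h)=O_P(1)\frac{\|h\|_{\max}s}{N^2},\qquad\Delta_\pi(f)=O_P(1)\frac{\|f\|_F+\|f\|_{\max}s^{3/2}}{N^2}\tag{10}$$
for the input $h$ and for any array $f$ that is a function of the sample.

*Step 1: preliminary bounds.* We use the following consequence of Taylor's formula. Suppose that a convex function $\phi$ on $\Theta$ has Hessian at least $\lambda I$ on a ball in $\Theta$ of radius $\rho_0$ about $\theta^*$, and that $|\nabla\phi(\theta^*)|<\lambda\rho_0/2$. Then its minimizer is unique, is interior, and lies within $2|\nabla\phi(\theta^*)|/\lambda$ of $\theta^*$. By Conditions 1–3, this shows that $\widehat\theta_N$ and $\check\theta$ are within $O_P(N^{-1/2})$ of $\theta^*$.

By a union bound over the pairs, the largest gradient and the largest Hessian at $\theta^*$ are $O_P(N^{1/8})$, and the largest $M(Z_i,Z_j)$ is $O_P(N^{1/4})$. For $\vartheta$ near $\theta^*$,
$$|g_{ij}(\vartheta)-g_{ij}(\theta^*)|\le\|\nabla^2\ell(\theta^*;Z_i,Z_j)\|\,|\vartheta-\theta^*|+M(Z_i,Z_j)|\vartheta-\theta^*|^2.$$
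Hence, for $\vartheta\in\{\widehat\theta_N,\check\theta\}$,
$$\|g(\vartheta)-g(\theta^*)\|_F=O_P(N^{1/2}),\qquad\|g(\vartheta)-g(\theta^*)\|_{\max}=O_P(N^{-3/8}).\tag{11}$$

*Step 2: the iterations.* Under $\pi_0$, the local gradients and Hessians at $\theta^*$ are within $O_P(N^{-1/2})$ of $0$ and $\Omega$, and the local averages of $M$ are $O_P(1)$. Moving $O_P(s)$ observations changes a local average by $O_P(s/N)$ times the largest summand. With $a_N=N^{-1/3}$, it follows that under $\pi$,
$$\nabla\mathcal L_k(\theta^*)=O_P(a_N),\qquad\|\nabla^2\mathcal L_k(\theta)-\Omega\|\le O_P(a_N)+O_P(1)|\theta-\theta^*|,$$
uniformly over $k$ and over $\theta$ near $\theta^*$. The same bounds hold for $\widetilde{\mathcal L}$. By Step 1, $\theta_0-\theta^*=O_P(a_N)$.

Suppose that $\theta_t-\theta^*=O_P(a_N)$. The DiaSER objective then has gradient $O_P(a_N)$ at $\theta^*$. Its minimizer is thus within $O_P(a_N)$ of $\theta^*$ and, with probability tending to one, satisfies the first-order condition. For both algorithms, we obtain
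$$\theta_{t+1}=\theta_t-\{\Omega+O_P(a_N)\}^{-1}\nabla\widetilde{\mathcal L}(\theta_t).$$
With probability tending to one, $U_N(g(\widehat\theta_N))=0$, and so
$$\nabla\widetilde{\mathcal L}(\theta_t)=\Delta_\pi(g(\widehat\theta_N))+\{\Omega+O_P(a_N)\}(\theta_t-\widehat\theta_N).$$
Induction on $t$ gives
$$|\theta_T^\pi-\widehat\theta_N|\le O_P(a_N^{T+1})+O_P(1)\,|\Delta_\pi(g(\widehat\theta_N))|.\tag{12}$$
For $T\ge4$, the first term is $O_P(N^{-5/3})$. We bound the second by applying (10) with $f=g(\widehat\theta_N)-h$.

*Step 3: the full design.* Here $h=g(\check\theta)$. By (10) and (11), $\Delta_\pi(f)=O_P(N^{-3/2})$. The norm $\|h\|_{\max}$ is $O_P(N^{1/8})$ in general, and $O_P(1)$ when the gradient at $\theta^*$ is bounded. Part (ii) follows from (10) and (12).

*Step 4: the subsampled design.* Let $h^*$ be constructed like $h$, with $\theta^*$ in place of $\check\theta$. Then $\|h^*\|_{\max}=O_P(N^{1/8})$, and (11) gives $\|h-h^*\|_{\max}=O_P(N^{-3/8})$.

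We use the universal consistency of partitioning regression (Györfi et al., 2002, Theorem 4.2). For $m$ i.i.d. observations with covariates in $\mathbb R^{2d}$ and square-integrable responses, the estimate that averages over cubes of side $b_m$ has expected squared $L^2$ error tending to zero, provided that $b_m\to0$ and $mb_m^{2d}\to\infty$.

Apply this to the $m$ disjoint pairs, with response $\nabla\ell(\theta^*;\cdot,\cdot)$. For distinct $i,j>2m$, the pair $(Z_i,Z_j)$ is independent of those pairs, so $\mathbb E|h^*_{ij}-g_{ij}(\theta^*)|^2\to0$ uniformly in $i,j$. The other $O(N^{3/2})$ entries contribute $O_P(N^{7/4})$ to the squared Frobenius norm. Thus $\|h^*-g(\theta^*)\|_F=o_P(N)$.

Together with (11), this gives $\|f\|_F=o_P(N)$ and $\|f\|_{\max}+\|h\|_{\max}=O_P(N^{1/8})$. Since $N^{1/8}s^{3/2}=o(N)$, both expressions in (10) are $o_P(1/N)$. Part (i) follows from (12). ∎

### A.3 Proofs of the Lower Bounds

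**Proof of Theorem 4.** Recall that $\theta_T^\pi=U_\pi(\mathcal K)$ and $\widehat\theta_N=U_N(\mathcal K)$.

(i) For each $\pi$, there is a unit vector $x\in\mathbb R^K$ with $C^\top x=0$. By (2),
$$N|\theta_T^\pi-\widehat\theta_N|\ge\frac{nr}{n-1}\,x^\top\widehat\Sigma x\ge r\lambda_{\min}(\widehat\Sigma).$$
The right side does not depend on $\pi$ and tends to $r$ in probability.

(ii) Let $\Pi$ be an orthogonal projector of rank $d-K$ that annihilates $y_1,\dots,y_K$. By (1),
$$(n-1)|\theta_T^\pi|\ge\|\Pi(\Psi/N)\Pi\|_F\ge\sqrt{d-K}-\|\Psi/N-I\|_F.$$
We have $\mathbb E\|\Psi/N-I\|_F^2=d(d-1)/N$. Jensen's inequality therefore gives
$$\mathbb E|\theta_T^\pi|^2\ge\frac{(\sqrt{d-K}-d/\sqrt N)^2}{(n-1)^2}.$$
The kernel is degenerate with $\mathbb E\|\mathcal K\|_F^2=d(d+1)/2$, so $\mathbb E|\widehat\theta_N|^2=d(d+1)/\{N(N-1)\}$. The claim follows because $N(N-1)\ge K^2(n-1)^2$.

(iii) Suppose that some $\pi$ has error at most $\varepsilon N^{-3/2}$. Let $C_0$ consist of the first $r$ rows of $C$, and let $z^\top$ be its last row. Put $\widehat\sigma=(\widehat\Sigma_{aK})_{a\le r}$. By (2),
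$$C_0C_0^\top=nr\{I_r+o_P(1)\},\qquad|C_0z-nr\widehat\sigma|\le\varepsilon\sqrt N/K,$$
where the $o_P(1)$ term is uniform over all such $\pi$.

With probability tending to one, the rows of $C_0$ are then independent. They span the $r$-dimensional space of vectors whose coordinates sum to zero, and this space contains $z$. Therefore
$$|z|^2=(C_0z)^\top(C_0C_0^\top)^{-1}(C_0z).$$
By the central limit theorem, $\sqrt{nr}\,|\widehat\sigma|$ converges in law to $\sqrt{r/K}\,\chi_r$. The last two displays now give
$$\big|\,|z|-\sqrt{nr}\,|\widehat\sigma|\,\big|\le\varepsilon+o_P(1).$$

On the other hand, $K|z|^2=K\sum_k(y_k)_K^2-(y)_K^2$ is an integer, where $(\cdot)_K$ denotes the last coordinate. So $|z|$ belongs to the closed countable set $\mathcal D=\{\sqrt{j/K}:j=0,1,\dots\}$. By the portmanteau theorem, the limit superior in (iii) is at most
$$\mathbb P\big(\operatorname{dist}(\sqrt{r/K}\,\chi_r,\mathcal D)\le2\varepsilon\big).$$
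This tends to zero with $\varepsilon$, because $\chi_r$ has a density.

(iv) Moving $o_P(\sqrt N)$ observations changes each $y_k$ by $o_P(\sqrt N)$. As under $\pi_0$, the vector $(y_k/\sqrt n)_{k\le K}$ is therefore asymptotically standard normal. Hence $CC^\top/n$ converges in law to $\chi_r^2$. Since $\widehat\Sigma\to1$ in probability, the claim follows from (2). ∎
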